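# On Where to Clip in Composite Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a composite objective $F=f+r$ and gradient noise with a finite $p$-th moment, Clipped-SGD clips a stochastic gradient of $f$ and then takes a proximal step on $r$. Its best-known guarantees contain a burn-in term, in which $\ln(1/\delta)$ and the effective dimension of the noise multiply the deterministic error. We show that this term is the price of clipping only one of the two summands. When the noise is symmetric or has a large effective dimension, the exact rate of Clipped-SGD on Lipschitz convex problems is $T^{-p/(p+2)}$, over all thresholds and all predictable stepsizes. For deterministic stepsizes, the factor $\ln(1/\delta)$ is also unavoidable, up to a logarithm. For smooth $f$, we remove both effects by clipping Robinson's normal map, a subgradient of all of $F$, at the same cost per iteration. The last iterate has deterministic error $O(LD^2/T)$ once $T\ge\ln^2(1/\delta)$, and converges linearly to the noise floor under strong star-convexity. On our hard instances, this improves $T^{-p/(p+2)}$ to $T^{-1/2}$ in the convex case and $T^{-2p/(p+2)}$ to $T^{-1}$ in the strongly convex case.

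## 1 Introduction

Gradient clipping is the standard route to high-probability guarantees when the gradient noise has only a finite $p$-th moment, $p\in(1,2]$. Recently, Liu [1] proved such guarantees for the last iterate of Clipped-SGD. His analysis covers composite objectives $F=f+r$. It also uses a fine-grained noise model that separates a directional scale $\sigma_s$ from a norm scale $\sigma_l$.

For $L$-smooth $f$, initial distance $D$, and $G_1\ge\|\nabla f(x_1)\|$, the resulting error at confidence $1-\delta$ is

$$
O\Big(\varphi\,\frac{(LD+G_1)D}{T}+\sigma_sD\Big(\frac{\varphi}{T}\Big)^{1-\frac1p}\Big),\qquad \varphi=\max\Big\{d_{\rm eff},\sqrt{d_{\rm eff}}\ln\frac5\delta\Big\},\quad d_{\rm eff}=\frac{\sigma_l^2}{\sigma_s^2}. \tag{1}
$$

We call the first summand the *burn-in term*. Its factor $\varphi$ can be as large as the dimension. The strongly star-convex bound in [1] has an analogous term of order $\varphi^2/T^2$, and [1] asks whether a better schedule could make it decay exponentially.

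We look for the cause in the update rule instead. Clipping multiplies the stochastic gradient by a random factor in $(0,1]$. Without a regularizer, the average of this factor merely rescales the stepsize. With a regularizer, it shrinks $f$ and leaves $r$ untouched, which changes the problem being solved. This raises the following question:

> *What does Clipped-SGD lose by clipping $f$ alone, and can one recover the loss by clipping all of $F$, even when $r$ is nonsmooth or encodes constraints?*

### 1.1 Our Contributions

- **A new exponent.** With any thresholds and any predictable stepsizes, Clipped-SGD has worst-case error $\Omega(T^{-p/(p+2)})$ on convex problems and $\Omega(T^{-2p/(p+2)})$ on strongly convex ones. This holds for smooth $f$, symmetric noise, arbitrarily small $\sigma_s$, and $\nabla f(x_1)=0$ (Theorem 1). The convex exponent is attained (Theorem 2).
- **The confidence factor is necessary.** With deterministic stepsizes, the factor $\ln(1/\delta)$ in the burn-in term cannot be removed, up to a logarithm. In particular, no such schedule gives the exponential decay asked for in [1] (Theorem 3).
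- **A remedy.** Clipping the normal map replaces the burn-in term of (1) by $LD^2/T$ once $T\ge\max\{\varphi,\ln^2(1/\delta)\}$. The guarantee is for the last iterate and allows any convex regularizer and constraint set (Theorem 4).
- **Linear convergence.** Under strong star-convexity, the same method converges linearly to the noise floor, without a compact domain or a gradient bound. With symmetric noise, its rate is $O(1/T)$ for every $p\in(1,2]$ (Theorem 5).

### 1.2 Related Work

**Upper bounds.** The fine-grained noise model is due to Liu [2], who asked whether its burn-in term is necessary. Jiang et al. [3] give last-iterate bounds for the proximal clipped update under the classical noise model. For Lipschitz objectives, Zhang et al. [4] avoid the dimension-dependent burn-in and obtain the optimal noise term, but their learner can need exponential computation.

The closest work to ours is Gorbunov et al. [5]. They observe that clipping below $\|\nabla f(x_\star)\|$ can destroy the fixed point of the proximal gradient method, and they propose clipping around a learned shift. Fixed reference gradients appear in [6, 7]. The non-accelerated results of [5] use the classical noise model and concern the average iterate or the squared distance. They also depend on $\|\nabla f(x_\star)\|$ and need stepsizes $O(1/(L\ln(T/\delta)))$.

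For unconstrained smooth problems, thresholds below the gradient norm are analyzed in [8, 9, 10]. In that setting, symmetry of the noise is known to give exponents independent of $p$ [11, 12].

**Lower bounds.** Minimax lower bounds under the fine-grained model appear in [2, 4]. The algorithm-specific bounds of [8, 13] fix the threshold and exploit skewed noise. Ours allow arbitrary thresholds and use symmetric noise.

**Normal maps.** The normal map is due to Robinson [14]. Without clipping, the iteration we study is the method of Qiu, Jiang, and Milzarek [15], and is closely related to stochastic majorization-minimization [16]. Our contribution is its clipped version and the last-iterate analysis.

## 2 Preliminary

**Notation.** Norms are Euclidean, $[T]=\{1,\dots,T\}$, and $e_1,e_2,\dots$ is the standard basis. We write $\operatorname{clip}_\tau(v)=\tau v/\max\{\tau,\|v\|\}$ and $\operatorname{prox}_{\lambda r}(z)=\arg\min_x\{r(x)+\|x-z\|^2/(2\lambda)\}$.

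**Objective.** We minimize $F=f+r$, where $f:\mathbb R^d\to\mathbb R$ is convex. The function $r$ is a real-valued convex function plus the indicator of a nonempty closed convex set $\mathcal X$.

**Assumptions.** Each result lists the assumptions it uses.

**Assumption 1.** $F$ has a minimizer $x_\star$ within distance $D>0$ of the initial point. We write $F_\star=F(x_\star)$.

**Assumption 2.** For some $\mu>0$ and all $x$, $F(x)-F_\star\ge\frac\mu2\|x-x_\star\|^2$.

**Assumption 3.** The subgradients of $f$ satisfy $\|\nabla f(x)\|\le G$ on $\mathcal X$.

**Assumption 4.** $f$ is $L$-smooth on $\mathbb R^d$.

**Assumption 5.** A query at $x\in\mathcal X$ returns a fresh sample $g=\nabla f(x)+\xi$, where the law of $\xi$ may depend on $x$. For some $p\in(1,2]$ and $0<\sigma_s\le\sigma_l$,

$$
\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^p\le\sigma_l^p,\qquad \mathbb E|\langle\xi,e\rangle|^p\le\sigma_s^p\quad\text{whenever }\|e\|\le1 .
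$$

Assumption 2 follows from $\mu$-strong star-convexity [1, Lemma 1]. The noise is *symmetric* if $\xi$ and $-\xi$ have the same law at every $x$. For $\delta\in(0,1]$, let $\ell=\ln(5/\delta)$, and with $\varphi$ as in (1) define

$$
\mathcal H_T=\sigma_s\Big(\frac\varphi T\Big)^{1-\frac1p},\qquad \mathcal S_T=G\Big(\frac{\sigma_l^2}{G^2T}\Big)^{\frac p{p+2}},\qquad \rho_T=\frac1{\sqrt T}+\frac\ell T .
$$

Thus $D\mathcal H_T$ is the noise term of (1), while $\mathcal S_T$ will measure the cost of shrinking $f$.

## 3 The Cost of Clipping $f$ Alone

Our lower bounds apply to every iteration of the form

$$
x_{t+1}=\operatorname{prox}_{\eta_tr}(x_t-\eta_t\alpha_tg_t),\qquad \eta_t>0,\quad\alpha_t\in[0,1]. \tag{2}
$$

Here $g_t$ is the sample at $x_t$, and $\alpha_t$ may depend arbitrarily on $g_t$ and the past. Clipped-SGD is the case $\alpha_tg_t=\operatorname{clip}_{\tau_t}(g_t)$. Stepsizes are *predictable* if $\eta_t$ is chosen before $g_t$ is drawn. All choices may use full knowledge of the problem.

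One objective suffices for both lower bounds:

$$
\begin{gathered}
f(x)=\psi(\langle e_1,x\rangle),\qquad \psi'(s)=G\min\{1,\max\{0,1+2s/D\}\},\\
r(x)=\tfrac\mu2\|x\|^2-G\langle e_1,x\rangle,\qquad x_1=\tfrac D2(e_2-e_1).
\end{gathered}\tag{3}
$$

Up to a translation, this is a smoothed hinge loss with a ridge penalty. It satisfies Assumptions 1–4 with $x_\star=0$ and $L=2G/D$. Since $\nabla f(x_1)=0$, centering the clipping at the initial gradient changes nothing.

### 3.1 Dependence on the Effective Dimension

**Theorem 1.** *Let $G,D>0$ and $0<\sigma_s\le\sigma_l$. Let $T$ be large enough that*

$$
(\mathcal S_T/G)(1+G/\sigma_l)^2\ln(8T)\le1, \tag{4}
$$

*and let $\mu\ge\mathcal S_T/(2D)$. There are a dimension $d$ and i.i.d. symmetric noise satisfying Assumption 5 such that, on problem (3), every iteration (2) with predictable stepsizes satisfies*

$$
F(x_{T+1})-F_\star\ge\frac{\mathcal S_T^2}{2048\,\mu}
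$$

*with probability at least $1/2$. For $\mu=\mathcal S_T/(2D)$, this bound equals $D\mathcal S_T/1024$.*

Condition (4) does not involve $\sigma_s$, so the bound survives arbitrarily small directional noise. The next result shows that $\mathcal S_T$ is the right quantity.

**Theorem 2.** *Under Assumptions 1, 3, and 5, run Clipped-SGD with $\eta_t=\eta(T-t+1)$, where $\eta$ is given in the proof, and the constant threshold*

$$
\tau=\max\Big\{2G,\ \sqrt{G\mathcal S_{T/\ell}\,T/\ell},\ \sigma_l(T/\varphi)^{1/p}\Big\}.
$$

*With probability at least $1-\delta$,*

$$
F(x_{T+1})-F_\star=O\big(D(G\rho_T+\mathcal S_{T/\ell}+\mathcal H_T)\big).
$$

*If the noise is symmetric, deleting the third entry of $\tau$ removes $\mathcal H_T$ from the bound.*

Fix $p<2$ and $\delta<1/2$. Under symmetric noise, the exact worst-case exponent of Clipped-SGD on Lipschitz composite problems is therefore $p/(p+2)$. It lies strictly between $1-1/p$ and $1/2$.

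To compare with (1), take $G=\sigma_l$. Then

$$
\mathcal S_T/\mathcal H_T=\Theta\Big(\big(d_{\rm eff}^{\,1+p/2}/T\big)^{\frac{2-p}{p(p+2)}}\Big).
$$

Hence Clipped-SGD cannot reach its asymptotic rate before $T$ is of order $d_{\rm eff}^{\,1+p/2}$. This is exactly when the burn-in term of (1) stops dominating.

**Remark 1.** For deterministic stepsizes, Theorem 1 also holds for every fixed convex combination of the iterates. For Clipped-SGD with deterministic stepsizes and thresholds and $\sigma_s=\sigma_l$, it holds already in dimension $3$, with half the bound and probability $1/16$.

### 3.2 Dependence on the Confidence

**Theorem 3.** *Let $\sigma_s=\sigma_l=\sigma$, $q=(\sigma/G)^p\le1/T$, $k\in[T]$, and $\mu\ge Gk/(DT)$. In dimension $3$, there is i.i.d. symmetric noise satisfying Assumption 5 such that, on problem (3), every iteration (2) with deterministic stepsizes satisfies*

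$$
\Pr\Big[F(x_{T+1})-F_\star\ge\frac{G^2k^2}{72\,\mu T^2}\Big]\ge\frac12\Big(\frac q2\Big)^k .
$$

First take $q=T^{-2}$ and $\mu=Gk/(DT)$. For $\ln T\ll\ell\le T$, the error at confidence $1-\delta$ is $\Omega(LD^2\ell/(T\ln T))$, although $D\mathcal H_T=O(LD^2/T)$.

Next take $\mu=G/D$, $\sigma=G/T^2$, $k=1$, and $\delta=q/8$. Then $L=2\mu$, $\ell=O(\ln T)$, and $\mathcal H_T^2/\mu=O(G^2/(\mu T^4))$. Yet the error is $\Omega(G^2/(\mu T^2))$. So no deterministic stepsize schedule can give [1, Theorem 4] a burn-in term that decays like $\exp(-T/\operatorname{poly}(\ell,L/\mu))$. The compact domain assumed there does not help, because in this example the iterates never leave the ball of radius $2G/\mu$ around $x_\star$.

## 4 Last-Iterate Convergence of Normal-Map Clipping

Fix $\lambda>0$. For $z\in\mathbb R^d$ and $x=\operatorname{prox}_{\lambda r}(z)$, the *normal map* is

$$
N(z)=\nabla f(x)+(z-x)/\lambda\in\partial F(x).
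$$

Shrinking $N(z)$ shrinks $f$ and $r$ together, so this is the vector we clip.

> **Algorithm 1: Normal-Map Clipped SGD**
>
> **Input:** $x_0\in\mathcal X$, $\lambda>0$, stepsizes $\eta_t$, thresholds $\tau_t$.
>
> 1. Draw $2\lceil\ell\rceil-1$ samples at $x_0$. Let $c$ be the sample that centers the smallest ball containing a majority of them. Set $z_1=x_0-\lambda c$.
> 2. For $t=1,\dots,T$, set $x_t=\operatorname{prox}_{\lambda r}(z_t)$, draw $g_t$ at $x_t$, and update
> $$z_{t+1}=z_t-\eta_t\operatorname{clip}_{\tau_t}\big(g_t+(z_t-x_t)/\lambda\big).$$
>
> **Output:** $x_{T+1}=\operatorname{prox}_{\lambda r}(z_{T+1})$.

Each iteration uses one sample and one proximal step. A *cycle* with parameters $(T,R,\varepsilon)$ consists of $T$ iterations with

$$
\eta_t=\frac{8R(T-t+1)}{\varepsilon T^2},\qquad \tau_t=\max\Big\{4\sigma_l,\ \sqrt{8R\varepsilon/\lambda},\ \sigma_l(T/\varphi)^{1/p}\Big\}. \tag{5}
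$$

The cycle is *admissible* if

$$
\varepsilon\ge2^{21}\big(\mathcal H_T+\rho_T\sigma_l+\rho_T^2R/\lambda\big). \tag{6}
$$

We have not optimized numerical constants.

### 4.1 General Convex Optimization

**Theorem 4.** *Under Assumptions 1, 4, and 5, let $T\ge\ell$ and $\lambda=D/(2LD+33\sigma_l)$. Run Algorithm 1 for one cycle, with $R=2D$ and the smallest admissible $\varepsilon$. With probability at least $1-\delta$,*

$$
F(x_{T+1})-F_\star=O\Big(\frac{LD^2}T+\frac{LD^2\ell^2}{T^2}+\sigma_lD\rho_T+D\mathcal H_T\Big).
$$

If $T\ge\varphi$, then $\sigma_l\rho_T\le2\mathcal H_T$. So for $T\ge\max\{\varphi,\ell^2\}$ the bound is $O(LD^2/T+D\mathcal H_T)$. This keeps the noise term of (1) and removes $d_{\rm eff}$, $\ell$, and $G_1$ from the other term. By Theorems 1 and 3, Clipped-SGD has no such guarantee. If instead $d_{\rm eff}\ge T$ and $\delta$ is fixed, Theorem 4 gives $O(T^{-1/2})$ for every $p$, where Theorem 1 gives $\Omega(T^{-p/(p+2)})$.

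### 4.2 Strongly Star-Convex Optimization

Here we run several cycles in a row. Only the schedule restarts, and $z_t$ is carried over.

**Theorem 5.** *Under Assumptions 1, 2, 4, and 5, let $\kappa=1+L/\mu$, $\lambda=1/(2\mu\kappa)$, and $\Delta>0$. There is a deterministic schedule with $K=O\big(\ln(2+(\mu D^2+\sigma_l^2/\mu)/\Delta)\big)$ cycles for which Algorithm 1 satisfies $F(x_{T+1})-F_\star\le\Delta$ with probability at least $1-\delta$, where*

$$
T=O\Big(\big(\kappa+\sqrt\kappa(\ell+\ln K)\big)K+\frac{\sigma_l^2}{\mu\Delta}+\frac{\sigma_l\ell}{\sqrt{\mu\Delta}}+\varphi\Big(\frac{\sigma_s^2}{\mu\Delta}\Big)^{\frac p{2p-2}}\Big).
$$

*If the noise is symmetric, another deterministic schedule achieves the same guarantee with*

$$
T=O\Big(\big(\kappa+\sqrt\kappa(\ell+\ln K)\big)K+\frac{\kappa^{\frac1p-\frac12}\sigma_l^2\ell}{\mu\Delta}\Big).
$$

*The hidden constants depend only on $p$.*

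The last term of the first bound corresponds to the rate $\mathcal H_T^2/\mu$ of [1], but the deterministic cost is now $\widetilde O(\ln(1/\Delta))$. The second bound gives the rate $O(1/T)$, against $\Omega(T^{-2p/(p+2)})$ for Clipped-SGD.

## 5 New Ideas in the Analysis

Theorems 4 and 5 face two obstacles. The normal map is generally not a gradient, and the threshold can be far below $\|N(z_t)\|$.

**Part I: a potential for the normal map.** Let $h=\frac12\|\cdot\|^2-\lambda f$, with convex conjugate $h^*$, and define

$$
B(y,z)=h(y)+h^*(z)-\langle y,z\rangle,\qquad \Psi(z,\Gamma)=\min_y\Big\{F(y)-F_\star+\frac{B(y,z)}\Gamma\Big\}. \tag{7}
$$

The algorithm never evaluates these functions. For $\Gamma\ge\lambda$ and the minimizing $y$, we show that

$$
\langle N(z),\nabla_zB(y,z)\rangle\ge B(y,z)/\Gamma+\tfrac\lambda2\|N(z)\|^2 .
$$

The first term pays for decreasing $\Gamma$ to $\lambda$, where $\Psi$ dominates the error of the output. When $N(z)$ is clipped, the second term pays instead. As a result, the threshold only has to dominate $\sqrt{\Psi/\lambda}$, rather than $LD$.

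The function $h$ is the one that represents the forward-backward envelope as a Bregman envelope [17]. Envelope potentials for stochastic methods come from [18]. Decreasing $\Gamma$ is a variational form of the moving comparator of [19], also used in [1, 20].

**Part II: one-sided concentration.** We compare $\operatorname{clip}_\tau(N+\xi)$ with *half* of $\operatorname{clip}_\tau(N)$, and only along directions that make an acute angle with $N$. The other half absorbs both the average shrinkage and its fluctuations. What remains is the directional bias $\sigma_s\sigma_l^{p-1}\tau^{1-p}$ of [2], with no condition on $\|N\|$.

## 6 Conclusion and Limitations

On composite problems, the burn-in of Clipped-SGD is a property of the algorithm, and for smooth $f$ it is removed by clipping the normal map.

Our lower bounds do not cover stepsizes that depend on the current sample. Theorems 4 and 5 require smoothness on all of $\mathbb R^d$ and knowledge of the problem parameters, and they are not accelerated. Their noise term is that of [1], whose dependence on $\delta$ is weaker than the one obtained in [4] for Lipschitz objectives with unrestricted computation.

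## A Proofs of the Theorems

The lemmas used here appear in Appendices B and C. For a threshold $\tau$, write

$$
q_\tau=(\sigma_l/\tau)^p,\qquad \beta=\sigma_s(\sigma_l/\tau)^{p-1},\qquad V_s=\sigma_s^p\tau^{2-p},\qquad V_l=\sigma_l^p\tau^{2-p},
$$

$$
I(\tau)=\sqrt{V_l/T}+\sqrt{V_s\ell/T}+\tau\ell/T .
$$

Since $V_s\le\beta\tau$, we always have $\sqrt{V_s\ell/T}\le\frac12(\beta+\tau\ell/T)$. At $\tau=\tau_H:=\sigma_l(T/\varphi)^{1/p}$, substitution gives $\sqrt{V_l/T}=\mathcal H_T\sqrt{d_{\rm eff}/\varphi}$ and $\tau\ell/T=\mathcal H_T\sqrt{d_{\rm eff}}\,\ell/\varphi$. At this threshold, therefore,

$$
\beta=\mathcal H_T,\qquad I(\tau_H)\le3\mathcal H_T. \tag{8}
$$

### A.1 Clipping $f$ Alone

**Proof of Theorem 1.** Put $q=\mathcal S_T/G$, $\varepsilon=Gq/32$, and $\theta=q(1+G/\sigma_l)/16$. By (4),

$$
q\le1,\qquad\theta\le1/16,\qquad4\theta^2\ln(8T)\le q/4. \tag{9}
$$

*The noise.* Take an integer $n\ge\max\{4T^2,d_{\rm eff}\}$ and $d=n+2$. Let $\xi_t=m_tu_t$, where $u_t$ is uniform on $\{\pm e_3,\dots,\pm e_d\}$. Independently, $m_t$ equals

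$$
\bar m=\tfrac12\sigma_lq^{-1/p}=\tfrac12G\sqrt{qT}
$$

with probability $q$, and equals $\sigma_l/2$ otherwise. Let $J\subseteq[T]$ be the set of times with $m_t=\bar m$. Then $\mathbb Em_t^p\le2(\sigma_l/2)^p\le\sigma_l^p$. Jensen's inequality gives $\mathbb E|\langle u_t,e\rangle|^p\le n^{-p/2}$ for $\|e\|\le1$. So Assumption 5 holds.

*Three events.* Let $W_t,\Lambda_t,w_t$ be as in Lemma 1. The $W_t$ are predictable. For $s\ge0$,

$$
1-q+qe^{-s}\le\exp(-qs+qs^2/2).
$$

Fix $j\in\{0,\dots,T-1\}$ and put $\gamma_j=1/(16\theta^2\Lambda_j)$. Apply this inequality conditionally with $s=\gamma_jW_t$ for each $t>j$, and then use Markov's inequality. With probability at least $1-1/(8T)$,

$$
\sum_{t\in J,\ t>j}W_t\ge q(\Lambda_T-\Lambda_j)-\frac{q\gamma_j}2\sum_{t>j}W_t^2-\frac{\ln(8T)}{\gamma_j}. \tag{10}
$$

Consider the following events:

- (10) holds for every $j$;
- $|J|\le9qT$;
- $u_1,\dots,u_T$ are pairwise orthogonal.

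They fail with probabilities at most $1/8$, $1/9$, and $1/8$, so all hold with probability above $1/2$. We show that they imply $\mu\|x_{T+1}\|\ge\varepsilon$. This proves the theorem, since $F(x)-F_\star\ge\frac\mu2\|x\|^2$.

*The outliers have little weight.* Suppose that $\mu\|x_{T+1}\|<\varepsilon$. Lemma 1 and orthogonality give

$$
w_0<\frac18,\qquad\sum_{t=1}^Tw_t(1-\alpha_t)<\frac{2\varepsilon}G,\qquad\sum_{t=1}^Tw_t^2\alpha_t^2m_t^2<\varepsilon^2 .
$$

Split $w_t=w_t(1-\alpha_t)+w_t\alpha_t$. By the Cauchy–Schwarz inequality,

$$
\sum_{t\in J}w_t<\frac{2\varepsilon}G+\frac{\varepsilon\sqrt{|J|}}{\bar m}\le\frac{8\varepsilon}G=\frac q4. \tag{11}
$$

*The contradiction.* The same splitting and $m_t\ge\sigma_l/2$ give

$$
\Big(\sum_{t=1}^Tw_t^2\Big)^{1/2}\le\frac{2\varepsilon}G+\frac{2\varepsilon}{\sigma_l}=\theta .
$$

Let $j$ be the first index with $\Lambda_j\ge\Lambda_T/8$. Then $j\ge1$, and $w_j\le\theta$ implies $\Lambda_j\le\Lambda_T/4$. Hence $j<T$ and $\frac1{4\theta^2}\le\gamma_j\Lambda_T\le\frac1{2\theta^2}$. Dividing (10) by $\Lambda_T$ and using (9),

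$$
\sum_{t\in J}w_t\ge\frac{3q}4-\frac q4-4\theta^2\ln(8T)\ge\frac q4 .
$$

This contradicts (11). ∎

**Proof of Remark 1.** With deterministic stepsizes, a fixed convex combination of the iterates has the form (12) with other deterministic weights and $w_0>0$. The proof then applies with $W_t=w_t/w_0$.

For the second claim, take $n=1$. The $\alpha_t$ and the first two coordinates of $x_{T+1}$ depend only on $(m_t)$. The first two events above hold with probability at least $3/4$. On them, the same argument shows that

$$
\mu^2\langle e_1,x_{T+1}\rangle^2+\mu^2\langle e_2,x_{T+1}\rangle^2+\sum_{t=1}^Tw_t^2\alpha_t^2m_t^2\ge\varepsilon^2 .
$$

Given $(m_t)$, the variable $\mu\langle e_3,x_{T+1}\rangle$ is a Rademacher sum whose variance is the last sum. By the Paley–Zygmund inequality, its square is at least half of that variance with probability at least $1/12$. ∎

**Proof of Theorem 2.** Let $v=\nabla f(x)$, so that $\|v\|\le G\le\tau/2$. In the notation of Lemma 2,

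$$
\mathbb E\operatorname{clip}_\tau(v+\xi)-v=(\mathbb E\alpha(v+\xi)-1)v+b(v).
$$

Moreover, $0\le1-\mathbb E\alpha(v+\xi)\le\Pr[\|\xi\|>\tau/2]\le4q_\tau$. By Lemma 2, we may apply Lemma 6 with $\bar b=4Gq_\tau+\beta$, or with $\bar b=8Gq_\tau$ for symmetric noise.

Put $n=T/\ell$, $q=\mathcal S_n/G$, and $\tau_1=\max\{2G,G\sqrt{qn}\}$. Since $G\sqrt{qn}=\sigma_lq^{-1/p}$, we have $q_\tau\le q_{\tau_1}\le q$. Therefore

$$
G\sqrt{q_\tau/n}\le Gq+G/n,\qquad I(\tau_1)\le\frac{\tau_1}n\big(1+2\sqrt{qn}\big)=O(Gq+G/n).
$$

In the symmetric case, $\tau=\tau_1$. In general, $\tau=\max\{\tau_1,\tau_H\}$, and (8) gives $\beta\le\mathcal H_T$ and $I(\tau)\le I(\tau_1)+3\mathcal H_T$. So the quantity $\mathcal E$ in Lemma 6 is $O(G\rho_T+\mathcal S_{T/\ell}+\mathcal H_T)$, without $\mathcal H_T$ in the symmetric case. Choose $\eta=D/(T^2\mathcal E)$. ∎

**Proof of Theorem 3.** Let $\xi_t$ equal $Ge_3$ and $-Ge_3$ with probability $q/2$ each, and $0$ otherwise. Assumption 5 holds because $qG^p=\sigma^p$.

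The weights in Lemma 1 are deterministic. Let $J\subseteq[T]$ index the $k$ largest of $w_1,\dots,w_T$. With probability $(q/2)^k(1-q/2)^{T-k}\ge\frac12(q/2)^k$, we have $\xi_t=Ge_3$ for all $t\in J$, and $\xi_t\ne-Ge_3$ for all $t$.

On this event, suppose that $\mu\|x_{T+1}\|<\varepsilon:=Gk/(6T)$. Lemma 1 gives $w_0<1/3$, so $\sum_{t\in J}w_t\ge2k/(3T)$. It also gives

$$
\sum_{t\in J}w_t=\sum_{t\in J}w_t(1-\alpha_t)+\sum_{t\in J}w_t\alpha_t<\frac{3\varepsilon}G=\frac k{2T},
$$

a contradiction. Hence $F(x_{T+1})-F_\star\ge\varepsilon^2/(2\mu)$. ∎

### A.2 Normal-Map Clipping

We first check that an admissible cycle meets conditions (i)–(iii) of Lemma 5. Condition (i) follows from (6) and $\rho_T^2\ge1/T$. Condition (ii) is part of (5).

For (iii), let $\tau'=\max\{4\sigma_l,\sqrt{8R\varepsilon/\lambda}\}$. If $\tau=\tau_H$, then $\zeta\le4\mathcal H_T$ by (8). Otherwise $\tau=\tau'\ge\tau_H$, and $V_l\le\tau^2$ gives $\zeta\le\frac32(\mathcal H_T+\rho_T\tau')$. In both cases, (6) yields

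$$
\zeta\le4\mathcal H_T+6\rho_T\sigma_l+\tfrac32\rho_T\sqrt{8R\varepsilon/\lambda}\le\big(6\cdot2^{-21}+\tfrac32\cdot2^{-9}\big)\varepsilon<\varepsilon/304 .
$$

**Proof of Theorem 4.** By Lemmas 7 and 4(d), with probability at least $1-e^{-\ell}$,

$$
B(x_\star,z_1)\le(D+33\lambda\sigma_l)^2\le R^2 .
$$

Lemmas 5 and 4(a) then give $F(x_{T+1})-F_\star\le8D\varepsilon$, with total failure probability at most $3e^{-\ell}\le\delta$. To finish, substitute $R/\lambda=4LD+66\sigma_l$ in (6) and use $\rho_T\le2$. ∎

**Proof of Theorem 5.** For $i\ge1$, put

$$
R_i=2^{i-1}\sqrt{8\Delta/\mu},\qquad\varepsilon_i=\mu R_i/32,\qquad\ell_i=\ell+2\ln i .
$$

Note that $R_i/(\lambda\varepsilon_i)=64\kappa$. Let $K$ be the least positive integer with $R_K\ge D+33\lambda\sigma_l$. Run the cycles $(T_i,R_i,\varepsilon_i)$ in the order $i=K,\dots,1$. Cycle $i$ uses $\ell_i$ in place of $\ell$, the corresponding $\varphi_i$ in place of $\varphi$, and the least admissible length $T_i$.

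By Lemmas 7 and 4(d), the first cycle starts with $B(x_\star,z)\le R_K^2$, except with probability $e^{-\ell}$. Suppose that cycle $i$ starts with $B(x_\star,z)\le R_i^2$. By Lemma 5, it ends with $\Psi(z,\lambda)\le\mu R_i^2/8$, except with conditional probability $2e^{-\ell}/i^2$. Lemma 4(c) then gives $B(x_\star,z)\le R_i^2/4$, which is what the next cycle needs. After cycle $1$, Lemma 4(a) gives error at most $\Delta$. The total failure probability is at most $(1+\pi^2/3)e^{-\ell}\le\delta$.

Solving (6) for the length gives

$$
T_i=O\Big(\kappa+\sqrt\kappa\,\ell_i+\frac{\sigma_l^2}{\varepsilon_i^2}+\frac{\sigma_l\ell_i}{\varepsilon_i}+\varphi_i\Big(\frac{\sigma_s}{\varepsilon_i}\Big)^{\frac p{p-1}}\Big).
$$

Since $\varepsilon_i=\Theta(2^i\sqrt{\mu\Delta})$, $\ell_i\le2i\ell$, and $\varphi_i\le2i\varphi$, summing over $i$ proves the first bound.

For symmetric noise, keep the stepsizes of (5) and give cycle $i$ the threshold

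$$
\tau=\max\big\{\sigma_l(2^{12}\sqrt\kappa)^{1/p},\ \sqrt{512\kappa}\,\varepsilon_i\big\}.
$$

Condition (ii) of Lemma 5 holds. Also $q_\tau\le2^{-12}\kappa^{-1/2}$, so $q_\tau^2(1+128\kappa)\le2^{-15}$, and the symmetric case of that lemma applies. It has

$$
\zeta\le2\tau\sqrt{q_\tau\ell_i/T_i}+\tau\ell_i/T_i .
$$

Because $\tau/\varepsilon_i\ge\sqrt\kappa$, conditions (i) and (iii) hold for some

$$
T_i=O\Big(\kappa+\frac{\tau^2\ell_i}{\sqrt\kappa\,\varepsilon_i^2}\Big)=O\Big(\kappa+\sqrt\kappa\,\ell_i+\frac{\kappa^{\frac1p-\frac12}\sigma_l^2\ell_i}{\varepsilon_i^2}\Big).
$$

The induction is unchanged, and summing over $i$ proves the second bound. ∎

## B Theoretical Analysis

### B.1 A Lemma for the Hard Instance

**Lemma 1.** *For iteration (2) on problem (3), define $W_0=1$, $\Lambda_t=\sum_{s=0}^tW_s$, $W_t=\mu\eta_t\Lambda_{t-1}$, and $w_t=W_t/\Lambda_T$. If $\mu\|x_{T+1}\|<\varepsilon$ and every $\xi_t$ is orthogonal to $e_1$ and $e_2$, then*

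$$
w_0<\frac{2\varepsilon}{\mu D},\qquad\sum_{t=1}^Tw_t(1-\alpha_t)<\frac{2\varepsilon}G,\qquad\Big\|\sum_{t=1}^Tw_t\alpha_t\xi_t\Big\|<\varepsilon .
$$

**Proof.** The update reads $(1+\mu\eta_t)x_{t+1}=x_t+\eta_t(Ge_1-\alpha_tg_t)$. Multiplying by $\mu\Lambda_{t-1}$ and telescoping gives

$$
\mu x_{T+1}=w_0\mu x_1+\sum_{t=1}^Tw_t(Ge_1-\alpha_tg_t),\qquad\sum_{t=0}^Tw_t=1. \tag{12}
$$

The second coordinate of this vector is $w_0\mu D/2$. Since $\psi'\le G$, the first is at least $-w_0\mu D/2+G\sum_{t\ge1}w_t(1-\alpha_t)$. The other coordinates form $-\sum_{t\ge1}w_t\alpha_t\xi_t$. Each of these three parts has norm below $\varepsilon$. ∎

### B.2 Lemmas for Clipping

Throughout, $\xi$ satisfies Assumption 5 and $\alpha(v)=\tau/\max\{\tau,\|v\|\}$. The first estimate follows the Hölder argument of [2].

**Lemma 2.** *For every $v\in\mathbb R^d$, the vector $b(v)=\mathbb E[\alpha(v+\xi)\xi]$ satisfies $\|b(v)\|\le\beta$. If $\xi$ is symmetric, then also $\|b(v)\|\le4q_\tau\|\operatorname{clip}_\tau(v)\|$.*

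**Proof.** Let $Y=\alpha(v+\xi)-\alpha(v)$, so that $b(v)=\mathbb E[Y\xi]$. The function $\alpha$ is $1/\tau$-Lipschitz, so $|Y|\le\min\{1,\|\xi\|/\tau\}$. Since $p'=p/(p-1)\ge p$, we get $\mathbb E|Y|^{p'}\le q_\tau$. For unit $e$, Hölder's inequality gives $\langle b(v),e\rangle\le\sigma_sq_\tau^{1/p'}=\beta$.

Now let $\xi$ be symmetric. If $\|v\|>\tau/2$, then $\beta\le q_\tau\tau\le2q_\tau\|\operatorname{clip}_\tau(v)\|$. Otherwise put $M_\pm=\max\{\tau,\|v\pm\xi\|\}$. Symmetry gives

$$
b(v)=\frac12\mathbb E\Big[\frac{\tau(M_--M_+)}{M_+M_-}\,\xi\Big].
$$

The integrand vanishes when $\|\xi\|\le\tau/2$. In addition, $|M_+-M_-|\le2\|v\|$ and $M_+M_-\ge\tau\|\xi\|$. Hence $\|b(v)\|\le\|v\|\Pr[\|\xi\|>\tau/2]\le4q_\tau\|v\|$. ∎

**Lemma 3.** *Let $\tau\ge4\sigma_l$, $\|e\|\le1$, and $\langle v,e\rangle\ge0$. Put*

$$
X=\big\langle\tfrac12\operatorname{clip}_\tau(v)-\operatorname{clip}_\tau(v+\xi),\,e\big\rangle .
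$$

*For $0\le s\le1/(16\tau)$, we have $\ln\mathbb E\exp(sX)\le s\beta+4s^2V_s$. If $\xi$ is symmetric and $\langle v,e\rangle\ge128q_\tau\|v\|\|e\|$, the term $s\beta$ can be deleted.*

**Proof.** Let $a=\langle\operatorname{clip}_\tau(v),e\rangle\in[0,\tau]$ and $\omega=\alpha(v+\xi)/\alpha(v)$. Then $\omega\ge(1+\|\xi\|/\tau)^{-1}\ge1-\|\xi\|/\tau$, so $\mathbb E\omega\ge3/4$. We have $X=a/2-Y$, where

$$
Y=\omega a+\alpha(v+\xi)\langle\xi,e\rangle\in[-\tau,\tau].
$$

It follows that $|Y|\le\min\{\tau,\omega a\}+\min\{\tau,|\langle\xi,e\rangle|\}$. Therefore

$$
X^2\le\tfrac12a^2+2Y^2\le\tau a\big(\tfrac12+4\omega\big)+4\tau^{2-p}|\langle\xi,e\rangle|^p .
$$

Taking expectations,

$$
\mathbb EX+s\mathbb EX^2\le a\big(\tfrac{17}{32}-\tfrac34\mathbb E\omega\big)-\langle b(v),e\rangle+4sV_s\le-\tfrac a{32}+\|b(v)\|\|e\|+4sV_s .
$$

By Lemma 2, $\|b(v)\|\|e\|$ is at most $\beta$, and it is at most $a/32$ under the additional hypotheses. Finally, $|sX|\le1$ implies $\exp(sX)\le1+sX+s^2X^2$. ∎

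### B.3 Lemmas for the Normal Map

Assume Assumptions 1 and 4 and $\lambda L\le1/2$. Then $h$ is $\frac12$-strongly convex and $1$-smooth, so $h^*$ is $2$-smooth. With $u=\nabla h^*(z)$, the quantity $B(y,z)$ in (7) equals the Bregman divergence $D_h(y,u)=h(y)-h(u)-\langle\nabla h(u),y-u\rangle$. Consequently,

$$
\tfrac14\|u-y\|^2\le B(y,z)\le\tfrac12\|u-y\|^2, \tag{13}
$$

$$
B(y,z+v)\le B(y,z)+\langle u-y,v\rangle+\|v\|^2 . \tag{14}
$$

**Lemma 4.** *Let $x=\operatorname{prox}_{\lambda r}(z)$ and $u=\nabla h^*(z)$.*

*(a) $\Psi(z,\lambda)=F(x)-F_\star+B(x,z)/\lambda\ge F(x)-F_\star$.*

*(b) If $\Gamma\ge\lambda$ and $y$ attains $\Psi(z,\Gamma)$, then $\langle N(z),u-y\rangle\ge B(y,z)/\Gamma+\frac\lambda2\|N(z)\|^2$.*

*(c) Under Assumption 2 with $\lambda\mu\le1/2$, we have $B(x_\star,z)\le\frac2\mu\Psi(z,\lambda)$.*

*(d) $B(x_\star,x_0-\lambda c)\le(D+\lambda\|c-\nabla f(x_0)\|)^2$.*

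**Proof.** (a) As a function of $y$, $F(y)+B(y,z)/\lambda$ equals $r(y)+\|y-z\|^2/(2\lambda)$ plus a constant. Its minimizer is therefore $x$.

(b) Since $N(z)\in\partial F(x)$ and $y$ is a minimizer,

$$
\langle N(z),x-y\rangle\ge F(x)-F(y)\ge\frac{B(y,z)-B(x,z)}\Gamma .
$$

Next, $\lambda N(z)=\nabla h(u)-\nabla h(x)$. A convex $1$-smooth function satisfies $D_h(u,x)\ge\frac12\|\nabla h(u)-\nabla h(x)\|^2$. Hence

$$
\langle N(z),u-x\rangle=\frac{D_h(x,u)+D_h(u,x)}\lambda\ge\frac{B(x,z)}\lambda+\frac\lambda2\|N(z)\|^2 .
$$

Add the two displays and use $\Gamma\ge\lambda$.

(c) By (13) and Assumption 2,

$$
B(x_\star,z)\le\|x_\star-x\|^2+\|x-u\|^2\le\tfrac2\mu(F(x)-F_\star)+4B(x,z).
$$

Now apply (a) and $4\le2/(\mu\lambda)$.

(d) Inequality (14) at the base point $\nabla h(x_\star)$ gives $B(x_\star,z)\le\|z-\nabla h(x_\star)\|^2$. Use $x_0-\lambda c=\nabla h(x_0)-\lambda(c-\nabla f(x_0))$ and the $1$-smoothness of $h$. ∎

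**Lemma 5.** *In addition, let Assumption 5 hold, let $\ell\ge1$, and fix $z_1$ with $B(x_\star,z_1)\le R^2$. Run $T$ iterations of Algorithm 1 with the stepsizes in (5) and a constant threshold $\tau$. Put $\zeta=\beta+I(\tau)$, and suppose that*

$$
\text{(i) } T\ge\frac{128R}{\lambda\varepsilon},\qquad\text{(ii) }\tau\ge\max\Big\{4\sigma_l,\sqrt{8R\varepsilon/\lambda}\Big\},\qquad\text{(iii) }304\,\zeta\le\varepsilon .
$$

*Then $\Psi(z_{T+1},\lambda)\le4R\varepsilon$ with probability at least $1-2e^{-\ell}$. If the noise is symmetric and $q_\tau^2\big(1+2R/(\lambda\varepsilon)\big)\le2^{-15}$, one may take $\zeta=I(\tau)$.*

**Proof.** Put $A=R/\varepsilon$, $\gamma=16\sqrt A/T$, and

$$
\Gamma_t=\lambda+\frac14\sum_{s=t}^T\eta_s=\lambda+\frac{A(T-t+1)(T-t+2)}{T^2}.
$$

Thus $\Gamma_{T+1}=\lambda$ and $A\le\Gamma_1\le\lambda+2A$. By (i) and the definitions,

$$
\eta_t\le\lambda/16,\qquad\Gamma_{t+1}\ge\Gamma_t/2,\qquad4\eta_t^2\le\gamma^2\Gamma_t. \tag{15}
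$$

Let $y_t$ attain $\Psi_t:=\Psi(z_t,\Gamma_t)$, and define

$$
N_t=N(z_t),\qquad d_t=\nabla h^*(z_t)-y_t,\qquad P_t=B(y_t,z_t)/\Gamma_t\le\Psi_t .
$$

Let $n_t=\operatorname{clip}_\tau(N_t)$, $\hat n_t=\operatorname{clip}_\tau(N_t+\xi_t)$, and $\chi_t=\min\{\|\xi_t\|,2\tau\}$. Clipping is a projection onto a ball, so $\|\hat n_t-n_t\|\le\chi_t$. By (13) and Lemma 4(b),

$$
\|d_t\|^2\le4\Gamma_tP_t,\qquad\langle N_t,d_t\rangle\ge P_t+\frac\lambda2\|N_t\|^2\ge\sqrt{\frac\lambda{2\Gamma_1}}\,\|N_t\|\|d_t\|. \tag{16}
$$

*One step.* Use $y_t$ as a candidate in $\Psi_{t+1}$ and apply (14):

$$
\Psi_{t+1}-\Psi_t\le\frac{\eta_t}{\Gamma_{t+1}}\Big(\frac{P_t}4-\langle\hat n_t,d_t\rangle+2\eta_t\|n_t\|^2+2\eta_t\chi_t^2\Big). \tag{17}
$$

Suppose that $\Psi_t\le\lambda\tau^2/2$. We claim that

$$
\langle n_t,d_t\rangle\ge\max\big\{P_t,\tfrac\lambda2\|n_t\|^2\big\}.
$$

If $\|N_t\|\le\tau$, this follows from (16). Otherwise (16) gives $\langle n_t,d_t\rangle\ge\frac\lambda2\tau\|N_t\|\ge\frac\lambda2\tau^2$, which dominates both entries. By the claim and (15), inequality (17) becomes

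$$
\Psi_{t+1}-\Psi_t\le\frac{\eta_t}{\Gamma_{t+1}}\big\langle\tfrac12n_t-\hat n_t,d_t\big\rangle+\gamma^2\chi_t^2 .
$$

Define

$$
U_t=\sqrt{\Psi_t+(\gamma T\zeta)^2},\qquad\bar d_t=\frac{\eta_td_t}{2\gamma\Gamma_{t+1}U_t},\qquad X_t=\big\langle\tfrac12n_t-\hat n_t,\bar d_t\big\rangle .
$$

By concavity of the square root,

$$
U_{t+1}\le U_t+\gamma X_t+\frac{\gamma\chi_t^2}{2T\zeta}\qquad\text{whenever }\Psi_t\le\lambda\tau^2/2. \tag{18}
$$

*Concentration.* The vector $\bar d_t$ is predictable. By (15) and (16), it satisfies $\|\bar d_t\|\le1$ and $\langle N_t,\bar d_t\rangle\ge0$ at every step. In the symmetric case, (16) and $\Gamma_1\le\lambda+2A$ also give the angle condition of Lemma 3.

Apply Lemma 3 and Ville's inequality with $s=\min\{1/(16\tau),\sqrt{\ell/(4TV_s)}\}$. With probability at least $1-e^{-\ell}$,

$$
\max_{t\le T}\sum_{i\le t}X_i\le T\beta+4\sqrt{TV_s\ell}+16\tau\ell\le16T\zeta, \tag{19}
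$$

where $T\beta$ is absent in the symmetric case.

The conditional mean of $\chi_t^2$ is at most $2V_l$. Apply $e^x\le1+2x$ to $x=\chi_t^2/(4\tau^2)\in[0,1]$, followed by Markov's inequality. With probability at least $1-e^{-\ell}$,

$$
\sum_{t\le T}\chi_t^2\le4TV_l+4\tau^2\ell\le4T^2\zeta^2. \tag{20}
$$

*Induction.* Assume (19) and (20). We have $\Psi_1\le R^2/A=R\varepsilon$. Suppose that $\Psi_i\le4R\varepsilon$ for all $i\le t$. By (ii), inequality (18) applies at each of these steps. Summing it and using (iii),

$$
\sqrt{\Psi_{t+1}}\le U_{t+1}\le\sqrt{R\varepsilon}+(1+16+2)\gamma T\zeta=\sqrt{R\varepsilon}+304\sqrt A\,\zeta\le2\sqrt{R\varepsilon}.
$$

The induction continues up to $\Psi_{T+1}=\Psi(z_{T+1},\lambda)$. ∎

## C Technical Lemmas

The first result is Lemma 4 of [1], combined with the two concentration estimates in the proof of Lemma 5 of [1]. We state it for linearly decaying stepsizes and leave the bias as a parameter.

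**Lemma 6 ([1]).** *Under Assumptions 1, 3, and 5, run Clipped-SGD with $\eta_t=\eta(T-t+1)$ and a constant threshold $\tau\ge2G$. Suppose that $\|\mathbb E\operatorname{clip}_\tau(g)-\nabla f(x)\|\le\bar b$ at every $x\in\mathcal X$. With probability at least $1-\delta$,*

$$
F(x_{T+1})-F_\star=O\Big(\frac{D^2}{\eta T^2}+\eta T^2\mathcal E^2\Big),\qquad\mathcal E=\frac G{\sqrt T}+G\sqrt{\frac{q_\tau\ell}T}+I(\tau)+\bar b .
$$

The second is the classical median argument of [21].

**Lemma 7.** *The vector $c$ in Algorithm 1 satisfies $\|c-\nabla f(x_0)\|\le33\sigma_l$ with probability at least $1-e^{-\ell}$.*

**Proof.** Let $m=\lceil\ell\rceil$, and call a sample good if it lies within $11\sigma_l$ of $\nabla f(x_0)$. By Markov's inequality and a union bound, fewer than $m$ of the $2m-1$ samples are good with probability at most $\binom{2m-1}m11^{-m}\le e^{-m}$.

Otherwise, the ball of radius $22\sigma_l$ around any good sample contains a majority. By the choice of $c$, so does the ball of that radius around $c$. The latter ball must contain a good sample, and the triangle inequality completes the proof. ∎
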